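\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{{\mathsf{T}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inp}[1]{\langle #1\rangle}
\DeclareMathOperator{\prox}{prox}
\allowdisplaybreaks

\title{Deterministic Communication Complexity of\\
Feature-Distributed Generalized Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many bits $m$ agents must exchange to fit a generalized linear
model when each of them holds some of the features of all $n$ samples.
Primal--dual methods reach error $O(1/T)$ by sending $O(T)$ vectors of length
$n$ per agent, and Ancelin, Bahmani, and Romberg asked whether the cost of such
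vectors is inherent. We prove that it is for deterministic protocols. On every
network, with no restriction on messages or local computation, $\Omega(mnT)$
bits are necessary once the numbers of features and samples exceed a polynomial
in $m$ and $T$. We also prove that a sufficiently tall least squares problem
with $d$ features requires $\Omega(nd)$ bits at accuracy $1/\mathrm{poly}(d)$,
which is the cost of pooling the data. Both bounds are tight up to a logarithmic
factor. Both fail for randomized protocols, even those that never err.
\end{abstract}

\section{Introduction}\label{sec:intro}
Suppose that $m\ge2$ agents, placed at the vertices of a connected graph, have
recorded different features of the same $n$ samples. Agent $j$ holds a matrix
$X_j\in\R^{n\times d_j}$, and agent $1$ also holds the responses $y\in\R^n$.
With $d=d_1+\dots+d_m$ and
\[
  X=\begin{bmatrix}X_1&\cdots&X_m\end{bmatrix}\in\R^{n\times d},
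\]
their task is to minimize the empirical risk
\begin{equation}\label{eq:ERM}
  F(\theta)=\frac1n\sum_{i=1}^n\ell\big((X\theta)_i,y_i\big),
\end{equation}
where the loss $\ell\ge0$ is convex in its first argument. Each agent has to
produce only its own block $\theta_j\in\R^{d_j}$ of the solution.

Ancelin, Bahmani, and Romberg \cite{ABR21} gave a deterministic decentralized
method for this ``all-for-one'' problem, with error $O(1/T)$ after $T$
iterations. Every iteration moves vectors with one entry per sample, so the
traffic is proportional to
\begin{equation}\label{eq:product}
  (\text{number of samples})\times(\text{number of iterations}).
\end{equation}
They left open whether the cost of these vectors is a defect of their method or
a property of the problem.

There are good reasons to suspect the former when $n$ is much larger than $d$.
A least squares solution depends only on the $O(d^2)$ entries of $X^\T X$ and
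$X^\T y$. A proposed solution can be verified with $O(1)$ vectors of length $n$
per agent. Moreover, a protocol is free to hash, sketch, or encode the data in
ways that have nothing to do with gradients.

We show that a deterministic protocol can exploit none of this. If there are
enough features, the agents must pay \eqref{eq:product} on average, however
large $n$ is. If high accuracy is wanted, they must pay for pooling the data.
The hard instances are plain least squares and least absolute deviations
problems, so we have left out of \eqref{eq:ERM} the regularizer that
\cite{ABR21} allows.

Section~\ref{sec:protocols} defines the protocols and recalls the primal--dual
iterations. Section~\ref{sec:bounds} contains the assumptions, the two theorems,
and a discussion. The proofs are in Appendices~\ref{apx:one}--\ref{apx:aux}.

\subsection{Related work}
Algorithms for distributed features include those of
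\cite{HBJ18,AYS20,ABR21,YRK25}, and variants with compressed messages are
studied in \cite{BKG26}. Optimality in this literature is usually proved within
a restricted class of methods, whose iterates lie in the span of previously
computed gradients and similar vectors. Such results are given in
\cite{AS15,SBB17} for distributed samples, and in \cite{CLZ17,YRK25} for
distributed features and coupled constraints. The last two are the closest
antecedents of Theorem~\ref{thm:one}. Lower bounds on the number of
matrix--vector products \cite{Nem92,DEM26} remove the span condition, but still
prescribe how the matrix is accessed. None of these results covers an agent that
reads its whole matrix and sends an arbitrary function of it.

Unrestricted bit complexity of convex optimization goes back to Tsitsiklis and
Luo \cite{TL87}; later work includes \cite{VWW20,KA21,GLP24}. These papers
distribute the samples, and their lower bounds are in terms of the dimension,
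the number of agents, and the precision. For regression with an additively
shared matrix, Li, Lin, and Woodruff \cite{LLW23} prove randomized lower bounds
that reach $\Omega(m(n+d^2))$. For sparse estimation from distributed features,
\cite{FD26} obtains a minimax cost of order $mn\log n$. When $n\ge d^2$, these
amount to about one vector per agent. Lower bounds for exact linear algebra,
such as \cite{CS91}, do not address polynomial accuracy. We know of no earlier
unrestricted lower bound of the form \eqref{eq:product} for tall problems.

The gap between deterministic and zero-error communication was first exhibited
by Mehlhorn and Schmidt \cite{MS82}, using a list of equality tests. Our
instances also have many equal columns, but approximate regression is a search
problem with a promise, and we use adversary arguments in place of matrix rank.
Discarding coordinates that have become predictable is an idea of
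\cite{EIRS01,RM99}; see also \cite{GPW18}. The path quadratic in the first proof
is the classical hard function for first-order methods \cite{Nem92,Nes04}.
Redrawing two variables given their sum is borrowed from entropic additive
combinatorics \cite{Tao10}. The new difficulty is that discarded coordinates
remain in the design matrix, where an optimizer can use them. Most of our work
goes into showing that they do not help.

\section{Protocols and the primal--dual baseline}\label{sec:protocols}
A \emph{deterministic protocol} produces a transcript one bit at a time. The
transcript so far determines whether the protocol halts and, if not, which agent
speaks. The next bit is an arbitrary function of the transcript and of the
speaker's input. At the end, agent $j$ outputs $\bar\theta_j$, again as an
arbitrary function of the transcript and its input. The \emph{cost} is the
largest number of bits sent. In the lower bounds every agent hears every bit for
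free, so they hold on all graphs. In the upper bounds a bit is charged on each
link that it crosses.

The baseline is the Chambolle--Pock algorithm \cite{CP16}, on which \cite{ABR21}
is also built. Let $\ell_i^*$ be the convex conjugate of $\ell(\cdot,y_i)$.
Starting from zero, the iterations are
\begin{align}
 \theta_{j,t+1}&=\theta_{j,t}-\frac\tau n X_j^\T\lambda_t\,,
   &&j=1,\dots,m,\label{eq:primal}\\
 (\lambda_{t+1})_i&=\prox_{\sigma\ell_i^*}\Big(\Big(\lambda_t+
   \sigma\sum_{j=1}^m X_j(2\theta_{j,t+1}-\theta_{j,t})\Big)_i\Big),
   &&i=1,\dots,n.\label{eq:dual}
\end{align}
We run them on a spanning tree rooted at agent $1$, which performs
\eqref{eq:dual}. The vector $\lambda_t$ travels down the tree and the partial
sums travel up. One iteration thus sends $2(m-1)$ vectors of length $n$.

\section{Communication bounds}\label{sec:bounds}
We use the assumptions of \cite{ABR21}. Norms are Euclidean for vectors and
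spectral for matrices unless marked otherwise, and logarithms are binary. The
loss satisfies, for all $a,a',y\in\R$, one of
\begin{align}
 |\ell(a,y)-\ell(a',y)|&\le\rho\,|a-a'|\,,\tag{Lip.}\label{eq:lip}\\
 \big|\sqrt{\ell(a,y)}-\sqrt{\ell(a',y)}\big|&\le\frac\rho2\,|a-a'|\,.
   \tag{sqrt-Lip.}\label{eq:sqrt}
\end{align}
The basic examples are the \emph{absolute loss} $\rho|a-y|$ and the
\emph{squared loss} $\rho^2(a-y)^2/4$, respectively. An input is
\emph{admissible} if $F$ has a minimizer $\hat\theta$ such that
\begin{equation}
 \norm{\hat\theta}\le R\qquad\text{and}\qquad\norm X\le\chi\,.
 \tag{size bounds}
\end{equation}
The loss, the graph, and the positive numbers $\rho,R,\chi$ are known to
everyone. Put $\Gamma=\chi R\rho/\sqrt n$. A protocol has \emph{accuracy}
$T\ge2$ if, on every admissible input,
\begin{align*}
 F(\bar\theta)&\le F(\hat\theta)+\Gamma/T&&\text{under \eqref{eq:lip}},\\
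 F(\bar\theta)&\le 2F(\hat\theta)+(\Gamma/T)^2&&\text{under \eqref{eq:sqrt}}.
\end{align*}
The second requirement is of the ``isomorphic'' kind considered in \cite{ABR21}.
Allowing the factor $2$ makes the lower bounds stronger. Below, $c$ and $C$ are
positive absolute constants.

\begin{thm}\label{thm:one}
Suppose that $T\ge C$, that $d_j\ge CmT^4$ for all $j$, and that
$n\ge Cm^2T^4$. For the absolute loss, and for the squared loss, every
deterministic protocol of accuracy $T$ has cost at least
\[
  c\,m\,n\,T.
\]
Conversely, for all dimensions, all connected graphs, and all losses that obey
\eqref{eq:lip} or \eqref{eq:sqrt}, there is a deterministic protocol of accuracy
$T$ and cost at most $C\,mnT\log(mT)$.
\end{thm}

\begin{thm}\label{thm:two}
Suppose that no agent holds more than half of the features, that $d\ge C$, that
$n\ge Cd^4$, and that $T\ge d^5$. For the absolute loss, and for the squared
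loss, every deterministic protocol of accuracy $T$ has cost at least
\[
  c\,n\,d.
\]
Conversely, pooling the data achieves accuracy $T$ with at most
$C\,nd\log(dT)$ bits on each link, and with that many bits in total on a
complete graph.
\end{thm}

By Theorem~\ref{thm:one}, the iterations \eqref{eq:primal}--\eqref{eq:dual} are
optimal up to a logarithm in $m$, $n$, and $T$ simultaneously. In particular,
the total number of bits is essentially the same on every graph. The spectral
factors in the rates of \cite{ABR21} can be removed from this total, but the
product \eqref{eq:product} cannot.

Determinism is essential. For the squared loss, agent $1$ can collect a random
sketch of $X$ with $O(d)$ rows and use it to precondition a slightly regularized
problem \cite{RT08}. Then $O(\log T)$ iterations suffice, and the norm of the
gradient certifies the result. This standard method never errs, and its expected
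cost is $m(n+d^2)$ up to logarithmic factors. For large $n$, our theorems
therefore show that removing its randomness costs a factor of about $T$, or
about $d$. The same short certificates explain why a fooling set or rectangle
size argument cannot prove either theorem.

Theorem~\ref{thm:two} also applies to a single machine. Suppose that a
deterministic algorithm makes $p$ passes over $y$ and the columns of $X$ with
$S$ bits of memory, and achieves accuracy $d^5$. Two agents can simulate it by
exchanging the memory, so $pS=\Omega(nd)$ when $n\ge Cd^4$.

Both proofs give two agents matrices $A$ and $B$, and ask them for a suitably
normalized vector that is nearly annihilated by $A-B$. The adversary starts with
$A=B$. In the first proof, before the agents can finish checking that the
current null vector works, the adversary adds a rank-one term to $A-B$ that
spoils it and creates a new one. It loses control of a sparse set of entries,
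which has small spectral norm. The second proof has no spare columns over which
to spread this damage, and gives up whole columns. A determinant potential then
shows that the influence of the lost columns accumulates additively, although
one might expect it to grow exponentially.

The results have some limitations. First, they do not settle intermediate
accuracies. For two agents with equal shares and $n\ge Cd^4$, lowering $T$ or
$d$ in the theorems gives a lower bound of order
\[
 n\cdot\max\big\{\min\{T,d^{1/4}\},\ \min\{T^{1/5},d\}\big\},
\]
against an upper bound of $n\min\{T,d\}$ times a logarithm. We conjecture that
the upper bound is also tight for $d^{1/4}\le T\le d^5$, but have not proved it.
Second, these are worst-case bounds, and the constants are poor. Third, they
concern communication only, and not local computation.

\appendix
\section{Proof of Theorem~\ref{thm:one}}\label{apx:one}
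Both lower bounds are proved for the objective
\begin{equation}\label{eq:Psi}
 \Psi(u)=\norm{(A-B)u}^2+\zeta^2\norm u^2+\norm{Gu-\mathbf 1}^2,
\end{equation}
where the columns of $A$ and $B$ are private, and $\zeta$ and $G$ are public.
Lemma~\ref{lem:reduction} in Appendix~\ref{apx:aux} shows that a protocol of
accuracy $T\ge1/\zeta$ finds $u$ with $\Psi(u)\le C_1\psi^2$ whenever
$\norm A,\norm B\le C_0$ and $\min\Psi\le\psi^2$. The constant $C_1\ge1$ depends
only on $C_0$.

\subsection{The adversary}
Let $q=2^{40}$, and let $\Sigma$ consist of the $q$ consecutive half-integers
that are symmetric about zero. Fix $C_0\ge2$ such that a matrix with $N$ rows,
at most $N$ columns, and independent uniform entries in $\Sigma$ has norm at
most $C_0\sqrt N$ with probability at least $0.9$
\cite[Theorem~4.4.5]{Ver18}. Set
\begin{gather*}
 \eta=(200C_1)^{-1/2},\qquad P=\lfloor m/2\rfloor,\qquad
 k=\lfloor\eta T\rfloor,\qquad\zeta=\eta/k,\\
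 L=\lceil 24000\,q^2Pk/\zeta^2\rceil,\qquad w=1300\,kL,\qquad
 N=L\lfloor n/(4L)\rfloor.
\end{gather*}
For large $C$, the hypotheses give $k\ge1$, $w\le\min_jd_j$, $N\ge n/8$,
$N\ge3Pw$, and $Pk\log(q^2N)\le N$. Divide the $N$ rows into $L$ equal
\emph{bands}.

Agents $2p-1$ and $2p$ form \emph{pair} $p$, and hold
$A_p,B_p\in\Sigma^{N\times w}$, respectively. Write $A=[A_1\cdots A_P]$ and
$B=[B_1\cdots B_P]$. We apply Lemma~\ref{lem:reduction} to $A/\sqrt N$ and
$B/\sqrt N$, with $\psi^2=4\eta^2P/k$, and with $G$ selecting the first
coordinate $u_{p,1}$ of each block $u_p\in\R^w$. Agent $2p-1$ outputs $u_p$.
Assume that the cost is less than $PkN/4$. We will find an input that meets the
conditions of the lemma, and on which $\Psi(u)>C_1\psi^2=P/(50k)$.

The input is built by a random process. Initially $B$ is uniform and $A=B$. The
process keeps a \emph{record} and makes two kinds of moves. Each move concerns a
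single pair and is chosen as a function of the record.
\begin{itemize}
\item To \emph{reveal} is to append to the record a function of the record and
of the pair's present and past matrices. Every bit of the protocol is computed
from the speaker's present matrix and revealed.
\item To \emph{redraw} is to replace $A_p$ by a fresh sample from its
conditional law, given the record and a specified function of $A_p$.
\end{itemize}
Three facts follow by induction on the moves. First, given the record, the
histories of different pairs are independent. Second, a redraw preserves the
conditional law of $A$ given the record. The new $A_p$ is therefore consistent
with all bits sent so far, and the present input always generates the present
transcript. Third, the conditional law of $A$ given the record is a martingale,
so the final $A$ is uniform. The matrix $B$ never changes. Hence, with
probability at least $0.8$, at the end
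\begin{equation}\label{eq:norms}
 \norm A,\ \norm B\le C_0\sqrt N.
\end{equation}

For each pair the record determines a set $\Omega$ of \emph{intact} matrix
positions, a \emph{path} of distinct and entirely intact columns
$j_0=1,j_1,\dots,j_l$, and vectors $v_1,\dots,v_l\in\mathbb Z^N$, such that
\begin{equation}\label{eq:Delta}
 A_p-B_p\quad\text{agrees on $\Omega$ with}\quad
 \Delta_p=\sum_{i=1}^l v_i\,(e_{j_{i-1}}-e_{j_i})^\T.
\end{equation}
At first all positions are intact and $l=0$. We call $j_l$ the \emph{tip}. For
an intact column $j$, let $\pi(j)$ be the conditional probability of the
realized value of that column of $A_p$, given the record and all other intact
entries of $A_p$. An \emph{extension} of the path has three steps.
\begin{enumerate}
\item Reveal the inner products of the tip column of $A_p$ with all vectors $v$
created so far by any pair.
\item Take a column $j'$ that is not on the path and has never been tested. Test
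it by revealing whether $\pi(j')\le(2^4/q)^N$. If not, \emph{erase} one band of
column $j'$, that is, remove these positions from $\Omega$, and repeat this
step. The band is chosen among those that the pair has erased fewer than
$24000k$ times. It is the one whose entries have the least conditional entropy
given the other intact entries, under the law determined by the present record.
\item Redraw $A_p$ given the sum of columns $j_l$ and $j'$, and given the intact
entries of all other columns. Reveal the change $v_{l+1}$ in column $j_l$, and
set $j_{l+1}=j'$.
\end{enumerate}
Step 3 preserves \eqref{eq:Delta}. By step 1, all the vectors $v$, over all
pairs, are mutually orthogonal.

A pair \emph{retires} as soon as it has completed $k$ extensions or made $600kL$
erasures. After that, only its protocol bits are revealed. Whenever the agents
of an unretired pair have together sent $N$ further bits, we pause the protocol
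and extend their path. When the protocol halts, each unretired pair reveals
\[
 S_p=\{j:|u_{p,j}|<1/2\}.
\]
If $|S_p|\ge w/2$, it makes one last extension, testing only columns in $S_p$.
This redraw may change $u_p$, but it does not change $S_p$. Since
$w/2>600kL+k+1$, there is always a column to test.

An \emph{epoch} of a pair runs from the start, or from the end of one extension,
to the end of the next. A pair has at most $k$ epochs before it retires or the
process ends. Within an epoch and before step 3, it reveals at most $N$ protocol
bits, $N$ bits of inner products, $w$ test results, and $w$ bits for $S_p$. This
is at most $3N$ bits. Step 3 reveals at most $N\log(2q)=41N$ bits.

\subsection{The changes are large}
We claim that, with probability at least $0.9$, every vector $v$ created by the
process satisfies
\begin{equation}\label{eq:long}
 \norm v^2\ge N.
\end{equation}
Fix a pair and an epoch. Say that an inequality holds \emph{typically} if the
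probability that step 3 is reached and the inequality fails is $O(w2^{-N})$. We
use Lemma~\ref{lem:pointwise} together with Markov's inequality throughout.

Just before step 3, let $x$ be the tip column of $A_p$, let $t$ be column $j'$,
let $z$ collect the other intact entries, and put $s=x+t$. Let $x',t'$ be the
redrawn columns. Write $p(\cdot\mid\cdot)$ for probabilities of realized values,
conditional also on the record at that moment. The triples $(x,t,z)$ and
$(x',t',z)$ have the same conditional law, and $x,x'$ are independent given
$(s,z)$.

Column $j'$ passed its test. Revealing that one bit typically multiplies
$\pi(j')$ by at most $2^{2N}$, by a union bound over the at most $w$ tests. Also,
$s$ takes at most $(2q)^N$ values. Thus, typically,
\[
 p(t\mid x,z),\ p(t'\mid x',z)\le(2^6/q)^N
 \qquad\text{and}\qquad p(s\mid z)\ge(4q)^{-N}.
\]
Bayes' rule then gives
\begin{equation}\label{eq:bayes}
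 p(x'\mid s,z)=\frac{p(x'\mid z)\,p(t'\mid x',z)}{p(s\mid z)}
 \le2^{8N}p(x'\mid z).
\end{equation}

\subsubsection{The new tip}
Typically $p(x'\mid z)\le2^Np(x'\mid x,z)$. So once $v=x'-x$ has been revealed,
\begin{equation}\label{eq:tip}
 \pi(j')=p(s\mid x,x',z)
 =\frac{p(t\mid x,z)\,p(x'\mid s,z)}{p(x'\mid x,z)}\le(2^{15}/q)^N.
\end{equation}
This bound uses no information about the old tip, so neither its constant nor
its failure probability grows from one epoch to the next. The initial tip has
$\pi(1)=q^{-N}$.

\subsubsection{The old tip}
At the start of the epoch, the old tip typically satisfied \eqref{eq:tip}. For
the moment, keep conditioning on all the other entries that were intact at that
time. Moves of other pairs do not change the conditional probability of $x$.
Each bit revealed by this pair multiplies it by at most a factor of conditional
mean at most $2$, by Lemma~\ref{lem:pointwise}(b). The product of these at most
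$3N$ factors is typically at most $2^{4N}$. Now drop the conditioning on $t$ and
on the newly erased entries. By Lemma~\ref{lem:pointwise}(a), this typically
costs at most $2^N$. Hence $p(x\mid z)\le(2^{20}/q)^N$ typically, and the same
holds for $x'$. By \eqref{eq:bayes}, typically
\[
 p(x'\mid s,z)\le(2^{28}/q)^N=2^{-12N}.
\]
An integer vector with $\norm v^2<N$ has $\norm v_1<N$, and there are at most
$2^N\binom{2N}N\le8^N$ such vectors. Given $(x,s,z)$, the probability that $x'$
satisfies the last display and violates \eqref{eq:long} is therefore at most
$2^{-9N}$. So \eqref{eq:long} holds typically. A union bound over the $Pk$
epochs proves the claim.

\subsection{Few entries are erased}
Fix a pair. Let $H$ be the entropy of the intact entries of $A_p$ under the law
determined by the present record, and put $\phi=40|\Omega|-H\ge0$. Initially
$\phi=0$. Redraws, and moves of other pairs, leave $\phi$ unchanged. Revealing
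$b$ bits raises it by at most $b$ in expectation.

Suppose that column $j'$ has just failed its test. Given the other intact
entries, it takes fewer than $(q/2^4)^N$ values, so its conditional entropy is
at most $36N$. Let $H_b$ be the conditional entropy of its band $b$ given all
other intact entries. The chain rule gives $\sum_bH_b\le36N$. Erasing band $b$
lowers $\phi$ by $40N/L-H_b$, and these amounts sum to at least $4N$. At most
$600kL/(24000k)=L/40$ bands are unavailable, and they account for at most $N$ of
the sum. The chosen erasure therefore lowers $\phi$ by at least $3N/L$.

The pair reveals at most $44kN$ bits until it retires or the process ends. Since
$\phi\ge0$, its expected number of erasures is at most $15kL$. It thus reaches
$600kL$ erasures with probability at most $1/40$. By Markov's inequality, with
probability at least $0.9$, fewer than $P/4$ pairs do so.

\subsection{The error of the output}
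Fix an outcome in which this last event, \eqref{eq:norms}, and \eqref{eq:long}
all hold. Write $A-B=\Delta+Z$, where $\Delta=[\Delta_1\cdots\Delta_P]$. The
matrix $Z$ is supported on erased positions, and its entries are at most $q$ in
magnitude. It has at most $N/L$ nonzero entries per column and $24000kP$ per
row. Bounding $\norm Z^2$ by the product of the largest absolute row and column
sums gives
\begin{equation}\label{eq:Z}
 \norm Z^2\le24000\,q^2kPN/L\le\zeta^2N.
\end{equation}

Let $u^\star$ be the indicator vector of the union of the paths. Then
$\Delta u^\star=0$, $Gu^\star=\mathbf1$, and $\norm{u^\star}^2\le2Pk$. By
\eqref{eq:Z}, $\Psi(u^\star)\le4\zeta^2Pk=\psi^2$. So the input meets the
conditions of Lemma~\ref{lem:reduction}.

For the output $u$, \eqref{eq:Z} gives
$\norm{\Delta u}^2/N\le2\norm{(A-B)u}^2/N+2\zeta^2\norm u^2$. The vectors $v$
are orthogonal and satisfy \eqref{eq:long}, so
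\begin{equation}\label{eq:sum}
 3\Psi(u)\ge\sum_{p=1}^P\Big((1-u_{p,1})^2+
 \sum_i(u_{p,j_{i-1}}-u_{p,j_i})^2+\zeta^2\norm{u_p}^2\Big),
\end{equation}
where the inner sum runs along the path of pair $p$. Fewer than $P/4$ pairs sent
$kN$ bits, and fewer than $P/4$ retired through erasures. Thus at least $P/2$
pairs fall under one of two cases.
\begin{itemize}
\item The last extension was completed. Then the path ends at a coordinate of
$u_p$ smaller than $1/2$. By Cauchy--Schwarz, the pair contributes at least
$1/(4(k+1))\ge1/(8k)$ to \eqref{eq:sum}.
\item $|S_p|<w/2$. Then the pair contributes at least
$\zeta^2w/8\ge1/(8k)$.
\end{itemize}
Consequently $\Psi(u)\ge P/(48k)>C_1\psi^2$, a contradiction. The cost is
therefore at least $PkN/4\ge c\,mnT$.

\subsection{The upper bound}
Rescale so that $\chi=\sqrt n$ and $R=\rho=1$, and write
$\norm\lambda_n^2=\norm\lambda^2/n$. Run \eqref{eq:primal}--\eqref{eq:dual} for
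$S=\lceil8T\rceil$ iterations with $\tau\sigma=1/4$, and let
$\bar\theta,\bar\lambda$ be the averages of the iterates. With
$\mathcal L(\theta,\lambda)=\frac1n\big(\lambda^\T X\theta-\sum_i
\ell_i^*(\lambda_i)\big)$, Theorem~1 and Remark~2 of \cite{CP16} give
\[
 \mathcal L(\bar\theta,\lambda)-\mathcal L(\theta,\bar\lambda)
 \le\frac1S\Big(\frac{\norm\theta^2}\tau+\frac{\norm\lambda_n^2}\sigma\Big)
 \qquad\text{for all }\theta,\lambda.
\]
Take $\theta=\hat\theta$, and let $\lambda_i$ be a subgradient of
$\ell(\cdot,y_i)$ at $(X\bar\theta)_i$. The left side is then at least
$F(\bar\theta)-F(\hat\theta)$.

Under \eqref{eq:lip} we have $\norm\lambda_n\le1$, and $\sigma=1/2$ gives error
at most $4/S$. Under \eqref{eq:sqrt} we have
$\norm\lambda_n^2\le F(\bar\theta)$, and $\sigma=2/S$ gives
$F(\bar\theta)\le2F(\hat\theta)+16/S^2$. In the latter case we may assume
$F(0)\le4$. Otherwise, as $\sqrt F$ is $\frac12$-Lipschitz,
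$F(0)\le\frac{16}9F(\hat\theta)$, and agent $1$ announces that zero is an
acceptable output.

It remains to round the messages. The iteration map is nonexpansive for the norm
whose square is
$\norm\theta^2/\tau+\norm\lambda_n^2/\sigma-\frac2n\lambda^\T X\theta$
\cite{HY12}. This is within a factor $2$ of the sum of its first two terms. The
map has a fixed point $(\hat\theta,\hat\lambda)$ with
$\norm{\hat\lambda}_n\le2$. Hence rounding errors at most add up, and all
messages are polynomially bounded in $T$ in the norm $\norm\cdot_n$. Rounding
each message to distance $(mT)^{-O(1)}$ in this norm changes $F(\bar\theta)$ by
at most $1/(2T^2)$. An index into a net of that mesh takes $O(n\log(mT))$ bits.
\qed

\section{Proof of Theorem~\ref{thm:two}}\label{apx:two}
For the upper bound, every column is sent to agent $1$ with error at most
$\chi/(8T\sqrt d)$. Agent $1$ minimizes the perturbed risk over
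$\norm\theta\le R$, and returns the blocks with total error at most $R/(8T)$.
Then $F$ under \eqref{eq:lip}, or $\sqrt F$ under \eqref{eq:sqrt}, exceeds its
minimum by at most $3\Gamma/(8T)$, which suffices.

For the lower bound, split the agents into two groups, Alice and Bob, each with
at least $w=\lfloor d/4\rfloor$ features. Let $N=\lfloor n/4\rfloor$. We may
assume that $w$ is large and $N\ge100w^4$. Alice and Bob hold $N\times w$
matrices $A$ and $B$ with entries $\pm N^{-1/2}$. In this appendix, $A_j$ is
column $j$ of $A$, and $A_J$ is the submatrix of the columns in $J$.

Apply Lemma~\ref{lem:reduction} with $C_0=2$, $\zeta=w^{-5}$,
$G=\mathbf1^\T/\sqrt w$, and $\psi^2=2\zeta^2$. Call $(A,B)$ \emph{valid} if
$\norm A,\norm B\le2$ and $A_j=B_j$ for at least $w/2$ indices $j$. A multiple
of the indicator of these indices shows that $\min\Psi\le\psi^2$. So on every
valid input Alice's output satisfies, with $C_2=\sqrt{2C_1}$,
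\begin{equation}\label{eq:output}
 \norm u\le C_2,\qquad\norm{(A-B)u}\le C_2\zeta,\qquad|Gu-1|\le C_2\zeta.
\end{equation}
Assume that the cost is at most $c'Nw$, for a small constant $c'$ chosen below.

\subsection{The adversary}
The adversary maintains a set $\cA$ of inputs for Alice, a map $f$ from $\cA$ to
inputs for Bob, a set $J$ of \emph{live} columns, and a set $I$ of \emph{fixed}
rows. They satisfy the following conditions.
\begin{itemize}
\item For all $A\in\cA$, both $A$ and $f(A)$ have norm at most $2$ and are
consistent with the transcript so far.
\item $f(A)_J=A_J$ for all $A\in\cA$.
\item The rows in $I$ of $A$, and those of $f(A)$, do not depend on $A\in\cA$.
\end{itemize}
Initially $\cA$ consists of all inputs of norm at most $2$, $f$ is the identity,
every column is live, and $I$ is empty. Probabilities refer to a uniform element
of $\cA$.

Let $Q$ be the common value of the rows $I$ of $A-f(A)$, and put
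\[
 M=\zeta^2\,\mathrm{Id}+Q^\T Q,\qquad\norm u_M^2=u^\T Mu.
\]
The set $I$ only grows and fixed rows keep their values, so $M$ increases in the
semidefinite order. The live columns of $Q$ vanish, and $\norm Q\le4$. Hence, if
$g$ columns are not live,
\begin{equation}\label{eq:det}
 Me_j=\zeta^2e_j\quad(j\in J),\qquad
 \det M\le\zeta^{2w}(17/\zeta^2)^g.
\end{equation}
Our second potential is
\[
 \phi=N|J|+\log\pi^*\ge0,\qquad\text{where }\pi^*=\max_a\Pr[A_J=a].
\]
Keeping a fraction $2^{-b}$ of $\cA$ raises $\phi$ by at most $b$. Removing a
column from $J$ does not raise it.

For $j\in J$, a \emph{$j$-fiber} is the set of all $A\in\cA$ with a given value
of $A_{J\setminus\{j\}}$. It is \emph{thick} if its probability is at least
$2^{0.9N}\pi^*$. Two columns are \emph{far} if they differ in at least $N/8$
entries, that is, if their squared distance is at least $1/2$. A Hamming ball of
radius $N/8$ has at most $2^{0.55N}$ elements. So for every fixed column $x$ and
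every thick $j$-fiber,
\begin{equation}\label{eq:far}
 \Pr[A_j\text{ is not far from }x\mid\text{the fiber}]\le2^{-0.35N}.
\end{equation}

Choose a representative $A^0$ in each $j$-fiber. For $A$ in that fiber, let $W$
consist of the rows outside $I$ of $A-f(A^0)$. If $A_j$ is far from $A^0_j$,
then $\norm{W_j}^2\ge1/2$, and we regress $W$ on its column $j$:
\[
 \beta=\frac{W^\T W_j}{\norm{W_j}^2},\qquad V=W-W_j\beta^\T.
\]
Thus $\beta_j=1$, $\norm\beta\le6$, $V_j=0$, and
$W^\T W=\norm{W_j}^2\beta\beta^\T+V^\T V$. Such an $A$ is \emph{$j$-regular} if
$V^\T V\preceq w^6M$, and \emph{$j$-irregular} otherwise. The adversary has two
rules, each of which removes a column from $J$.

\subsubsection{Rule 1: too few thick fibers}
Suppose that the $j$-fibers that are not thick have total probability at least
$1/(4w)$. Restrict $\cA$ to them and remove $j$ from $J$. This multiplies
$\pi^*$ by at most $4w\,2^{0.9N}$, so $\phi$ decreases by at least
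$0.1N-\log(4w)$.

\subsubsection{Rule 2: too many irregular inputs}
Suppose that the $j$-irregular inputs have probability at least $1/(4w)$.
Restrict $\cA$ to them, replace $f(A)$ by the old value of $f(A^0)$, and remove
$j$ from $J$. Then fix more rows, as follows.

Let $\gamma=1/(100w^2)$. By Lemma~\ref{lem:rows}, each $W$ has a set of at most
$\gamma N+w^2\le2\gamma N$ rows whose Gram matrix dominates $\gamma W^\T W$. The
number of possibilities for this set, together with the corresponding rows of
$A$ and $f(A)$, is at most
\[
 \big(e/(2\gamma)\big)^{2\gamma N}\,2^{4\gamma wN}\le2^{0.06N/w}.
\]
Restrict $\cA$ to the most common possibility and add these rows to $I$.

For any remaining $A$, the new matrix $M'$ satisfies
$M'\succeq M_1+\frac\gamma2\beta\beta^\T$, where $M_1=M+\gamma V^\T V$.
Irregularity gives $\det M_1\ge\gamma w^6\det M$. Moreover
$M_1e_j=\zeta^2e_j$ and $\beta_j=1$, so $\beta^\T M_1^{-1}\beta\ge\zeta^{-2}$.
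For large $w$ it follows that
\begin{equation}\label{eq:gain}
 \frac{\det M'}{\det M}\ge\frac{\gamma^2w^6}{2\zeta^2}\ge\frac{17w}{\zeta^2}.
\end{equation}

Either rule keeps at least a fraction $2^{-0.1N/w}$ of $\cA$. The rules are
applied at most $w$ times, so the product of all these fractions is at least
$2^{-0.1N}$.

\subsection{Checkpoints}
Suppose that neither rule applies. By \eqref{eq:far} and a union bound, at least
a quarter of the inputs are $j$-regular and lie in a thick $j$-fiber for every
live $j$. For each such input, round its vectors $\beta$, one for each $j$, to a
$\zeta$-net of the ball of radius $6$. There are at most $(18/\zeta)^{w^2}$
outcomes. Let $(b_j)_{j\in J}$ be the most common one, and let $\cA^*$ be the
set of inputs that give it. Then $|\cA^*|\ge2^{-0.01N}|\cA|$.

Let $A,A'\in\cA^*$ lie in the same $j$-fiber. Their difference vanishes on the
rows $I$, and equals $W-W'$ on the other rows. Regularity and
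$\norm{W_j},\norm{W'_j}\le2$ give, for all $u\in\R^w$,
\begin{equation}\label{eq:check}
 \big\|(A-A')u-(A_j-A'_j)\inp{b_j,u}\big\|
 \le2w^3\norm u_M+4\zeta\norm u\le3w^3\norm u_M.
\end{equation}
We call $(\cA,\cA^*,J,(b_j))$ a \emph{checkpoint}. Since $\cA^*$ meets only
thick fibers, \eqref{eq:far} has the following consequence for every $j\in J$.
\begin{itemize}
\item[($*$)] Every subset of $\cA^*$ of size at least $2^{-0.3N}|\cA|$ contains
two inputs that lie in one $j$-fiber and whose columns $j$ are far.
\end{itemize}

There is also an initial checkpoint. Take for $\cA_0$ the set of all sign
matrices, for $\cA_0^*$ those of norm at most $2$, and set $b_{0,j}=e_j$. All
fibers of $\cA_0$ are thick, its potential $\phi$ is zero, and the left side of
\eqref{eq:check} vanishes. Also $|\cA_0^*|\ge|\cA_0|/2$, because
$\E\norm{A^\T A-\mathrm{Id}}_{\mathrm F}^2\le w^2/N$.

The adversary now proceeds in stages $t=0,\dots,K-1$. Stage $t$ starts from
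$\cA_t^*$. The adversary runs the next $\lfloor N/10\rfloor$ bits of the
protocol on the inputs $(A,f(A))$, and keeps the most common continuation. If
the protocol has not halted, it applies the rules until neither applies, and
forms checkpoint $t+1$. The number of stages is $K\le1+20c'w$.

\subsection{Most columns stay live}
Let $g_1$ and $g_2$ count the applications of the two rules up to any moment.
Adding up the changes in $\phi\ge0$ gives
\[
 0.1N\,g_1\le0.11N\,K+0.1N.
\]
Initially $\det M=\zeta^{2w}$. Comparing \eqref{eq:gain} with \eqref{eq:det}
gives
\[
 w^{g_2}\le(17/\zeta^2)^{g_1}\le w^{11g_1}.
\]
Therefore $g=g_1+g_2\le12g_1\le26K$. For small $c'$ and large $w$, we have at
all times
\begin{equation}\label{eq:dead}
 g\le w/(16C_2^2).
\end{equation}

\subsection{The error of the output}
From now on, $J$ and $M$ have their final values. Since $M$ only grows,
\eqref{eq:check} holds with this $M$ at every checkpoint. Fix $j\in J$.

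The set $\cA_{t+1}^*$ is contained in $\cA_t^*$, and its density in $\cA_t$ is at
least $2^{-(0.01+0.1+0.1+0.01)N}$. By ($*$), it contains two inputs with far
columns $j$ in one $j$-fiber of checkpoint $t$. The live set only shrinks, so
they also lie in one $j$-fiber of checkpoint $t+1$. Applying \eqref{eq:check} to
this same pair at both checkpoints yields
\begin{equation}\label{eq:drift}
 |\inp{b_{t+1,j}-b_{t,j},u}|\le6\sqrt2\,w^3\norm u_M
 \qquad\text{for all }u.
\end{equation}

When the protocol halts, Alice's output is a function $u(A)$ on the remaining
set. Each input $(A,f(A))$ is valid by \eqref{eq:dead}, so
$\norm{u(A)}\le C_2$. By a covering argument, we can keep a fraction at least
$2^{-0.01N}$ of the set on which all outputs are within $\zeta$ of one of them,
say $u$. Then \eqref{eq:output} gives
\[
 \norm u_M\le\zeta\norm u+\norm{(A-f(A))u}=O(\zeta).
\]
By ($*$) for the last checkpoint, the final set contains $A,A'$ in one $j$-fiber
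with far columns $j$. Both $(A,f(A))$ and $(A',f(A))$ are valid and produce the
final transcript. Hence $\norm{(A-A')u}=O(\zeta)$, and \eqref{eq:check} gives
$|\inp{b_{K-1,j},u}|=O(w^3\zeta)$. Summing \eqref{eq:drift} over the stages, and
using $b_{0,j}=e_j$ and $K\le w$, we obtain
\[
 |u_j|=O(w^4\zeta)=O(1/w)\qquad\text{for every }j\in J.
\]
Cauchy--Schwarz on the other $g$ coordinates and \eqref{eq:dead} now show that
\[
 Gu\le O(w^{-1/2})+\sqrt{g/w}\,\norm u\le O(w^{-1/2})+\tfrac14.
\]
For large $w$ this contradicts \eqref{eq:output}. The cost therefore exceeds
$c'Nw\ge c\,nd$. \qed

\section{Auxiliary lemmas}\label{apx:aux}
\begin{lem}\label{lem:reduction}
For every $C_0\ge2$ there is $C_1\ge1$ with the following property. Let
$3D\le N\le n/4$, $1/T\le\zeta\le1$, and $\psi>0$. Let $G$ have $D$ columns and
orthonormal rows. Distribute the columns of $A,B\in\R^{N\times D}$ among the
agents, at most $d_j$ of them to agent $j$. A deterministic protocol of accuracy
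$T$ for the absolute or the squared loss yields a deterministic protocol of the
same cost, in which the holder of column $i$ of $A$ outputs $u_i$, such that the
function \eqref{eq:Psi} satisfies $\Psi(u)\le C_1\psi^2$ whenever
$\norm A,\norm B\le C_0$ and $\min\Psi\le\psi^2$.
\end{lem}
\begin{proof}
For $u,u'\in\R^D$, stack four blocks to form
\[
 r(u,u')=\big[\,Au-Bu';\ \ u-u';\ \ \zeta u;\ \ Gu-\mathbf1\,\big].
\]
This vector has at most $2N\le n/2$ entries. When $\norm B\le C_0$,
\[
 \norm{r(u,u)}^2=\Psi(u)\le2C_0^2\norm{r(u,u')}^2.
\]
Kashin's theorem \cite{Kas77} states that $\R^n$ has a subspace of dimension
$\lfloor n/2\rfloor$ on which $\norm x_1\ge\kappa\sqrt n\norm x$, with an
absolute $\kappa\in(0,1]$. So there is a fixed matrix $U$ with
\[
 \norm{Ur}=\sqrt n\,\norm r,\qquad
 \kappa\norm r\le\norm{Ur}_1/n\le\norm r\qquad\text{for all }r.
\]
Define $X$ and $y$ by $X[u;u']-y=U\,r(u,u')$, and pad $X$ with zero columns. The
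vector $y$ is public, and each agent can form its own columns. We have
$\norm X\le\chi:=(2C_0+4)\sqrt n$.

For the loss $|a-y|$, the risk lies between $\kappa\norm r$ and $\norm r$. For
the loss $(a-y)^2$, it equals $\norm r^2$. In both cases a minimizer has
$\norm r\le\psi/\kappa$. The second and third blocks of $r$ then give
$\norm{[u;u']}\le R:=3\psi/(\kappa\zeta)$. So the input is admissible, and
$\Gamma/T=O(C_0\psi)$. The output therefore has $\norm r=O(C_0\psi)$, and hence
$\Psi(u)\le C_1\psi^2$. Since both losses are homogeneous, other values of
$\chi,R,\rho$ are reduced to these by rescaling $X$, $y$, and the loss.
\end{proof}

\begin{lem}\label{lem:pointwise}
Let $x,z,z'$ be finitely valued random variables, and evaluate all conditional
probabilities at the realized values.
\begin{enumerate}
\item[(a)] $\E\big[p(x\mid z)/p(x\mid z,z')\big]\le1$.
\item[(b)] $p(x\mid z,z')\le p(x\mid z)/p(z'\mid z)$. If $z'$ takes at most $h$
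values, then $\E[\,1/p(z'\mid z)\mid z\,]\le h$.
\end{enumerate}
\end{lem}
\begin{proof}
The expectation in (a) is the sum of $p(z,z')\,p(x\mid z)$ over the support of
$(x,z,z')$, which is at most $1$. The first claim of (b) follows from
$p(x,z'\mid z)\le p(x\mid z)$. The conditional expectation in (b) equals the
number of possible values of $z'$ given $z$.
\end{proof}

\begin{lem}\label{lem:rows}
Let $W$ have at most $N$ rows and $w\ge2$ columns, and let $0<\gamma<1$. Some
submatrix $\widetilde W$, formed by at most $\gamma N+w^2$ rows of $W$,
satisfies $\widetilde W^\T\widetilde W\succeq\gamma W^\T W$.
\end{lem}
\begin{proof}
Denote the rows by $a_1^\T,\dots,a_h^\T$. Consider the polytope of weights
$\omega\in[0,1]^h$ with $\sum_i\omega_ia_ia_i^\T=\gamma W^\T W$ and
$\sum_i\omega_i=\gamma h$. It contains the constant vector $\gamma$. It is cut
out of the cube by at most $w(w+1)/2+1\le w^2$ equations, so a vertex has at
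most $w^2$ fractional coordinates. It also has at most $\gamma h$ coordinates
equal to $1$. Take the rows in the support of a vertex.
\end{proof}

\end{document}
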